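\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Reach}{\mathrm{Reach}}

\begin{document}

\title{Polarization-free OCS-based GPU Clusters: Twice the Scale at Full Load, and Order-optimal Scale with Headroom at Large Radix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GPU clusters with a core of optical circuit switches (OCSes) can suffer from routing polarization, in which the circuits force traffic onto a few leaf-to-spine links. Suppose that leaves have an even number $K$ of uplinks, spines have $S$ ports on each side, and OCSes have radix $R$. Han et al.\ proved that two parallel links between each leaf and each spine of a Pod remove polarization for every requirement. Their design holds $SR/2$ leaves.

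We obtain the same guarantee for $SR$ leaves by changing the cabling, and we compute the OCS settings in near-linear time. With the same number of spines per leaf and no relaying, no wiring reaches $S(R+2)$ leaves. Our main result is that this barrier disappears once each leaf requests only a $1-\varepsilon$ fraction of its uplinks. If $\varepsilon\le1/2$ and $S$, $R$ and $K/\log(SR)$ exceed a fixed power of $1/\varepsilon$, the largest cluster in this model that schedules every such requirement has $\Theta(S^2R/\log(1/\varepsilon))$ leaves. A randomized wiring without Pods attains this order and schedules every requirement in expected polynomial time.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptical} circuit switches now serve as the core layer of several GPU cluster designs. GPUs attach to leaf switches, leaves attach to spine switches, and the OCSes set up circuits between spines. A circuit joins just two spines, so the choice of circuits also decides which uplinks a leaf can use. If too many connections of one leaf must pass through the same spine, the links to that spine are overloaded. Han et al.~\cite{han} call this \textbf{routing polarization}.

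Write $K$, $S$ and $R$ for the port counts $K_{\rm leaf}$, $K_{\rm spine}$ and $K_{\rm ocs}$ of~\cite{han}. That work groups the switches into Pods, with $\tau$ links between each leaf and each spine of a Pod, which allows $SR/\tau$ leaves. Its main theorem \cite[Theorem~3.1]{han} says that for $\tau=2$ every requirement has a logical topology without polarization. For $\tau=1$ its wiring fails on some requirements, and the guarantee given there covers half load. Avoiding polarization thus appears to cost half of the cluster.

We ask how large a cluster can be if it must schedule \emph{every} requirement without contention. We keep the three tiers, the port counts and the number of spines per leaf, and we allow any cabling. Throughout, $K$ is even and each path uses at most one circuit. Our contributions are as follows.

\begin{itemize}
\item \textbf{Full load.} Pods with $\tau=1$ and a different spine-to-OCS wiring schedule every requirement on $SR$ leaves (Theorem~\ref{thm:full}). This is twice the size in~\cite{han}, and it is within a factor $1+2/R$ of the best possible. The construction adapts Cross Wiring~\cite{cross}.

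\item \textbf{Load $1-\varepsilon$.} Let $\varepsilon\le 1/2$, and let $S$, $R$ and $K/\log(SR)$ be at least a fixed power of $1/\varepsilon$. We construct a wiring with $\Omega(S^2R/\log(1/\varepsilon))$ leaves that schedules every requirement of load $(1-\varepsilon)K$ in expected polynomial time (Theorem~\ref{thm:main}).

\item \textbf{Matching limits.} This order is optimal, including its dependence on $\varepsilon$. Pod wirings remain limited to $O(SR)$ leaves at these loads (Theorem~\ref{thm:limits}).
\end{itemize}

For example, let $K=S=R=\kappa$ grow. The guarantee of~\cite{han} covers $\kappa^3/2$ GPUs, and the optimum at full load is $(1+o(1))\kappa^3$. With any fixed $\varepsilon\in(0,1/2]$ the optimum is $\Theta(\kappa^4)$. It is still $\Theta(\kappa^4/\log\kappa)$ when $\varepsilon=\kappa^{-c}$ for a small constant $c>0$. The results with headroom are asymptotic, and their constants are large.

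\section{Background and Motivation}

\subsection{The architecture and the basic model}\label{sec:model}

\begin{itemize}
\item A \textbf{wiring} has $\eta$ leaves with $K$ uplinks each, and $\eta K/S$ spines with $S$ leaf-facing and $S$ OCS-facing ports each. Uplinks are cabled bijectively to leaf-facing ports. An OCS-facing port has a transmitter, cabled to at most one OCS ingress, and a receiver, cabled to at most one OCS egress. An OCS has $R$ ingresses and $R$ egresses and can realize any matching between them.

\item In a \textbf{Pod wiring}, the leaves and spines are split into Pods of $S/\tau$ leaves and $K/\tau$ spines, with $\tau$ links between every leaf and every spine of a Pod.

\item A \textbf{circuit} between ports $p$ and $p'$ connects the transmitter of each to the receiver of the other. Circuits therefore obey the Layer~2 (L2) constraint of~\cite{han}. The set of circuits is the \textbf{logical topology}.

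\item A \textbf{requirement of load $\Delta$} is a symmetric nonnegative integer matrix $L$, indexed by leaves, with zero diagonal and row sums at most $\Delta$.

\item A \textbf{schedule} for $L$ consists of OCS settings and $L_{ab}$ duplex paths for each unordered pair $\{a,b\}$. Each path has the form leaf--spine--leaf or leaf--spine--spine--leaf, where the middle hop is a circuit. No link or circuit may be used twice. In particular, a schedule has no polarization.
\end{itemize}

A wiring is \textbf{$\Delta$-universal} if every requirement of load $\Delta$ has a schedule. It can then serve $\Delta\eta$ GPUs at full rate. Let $\eta^*(\Delta)$ be the largest number of leaves in a $\Delta$-universal wiring.

\subsection{Limits on the cluster scale}

\begin{theorem}\label{thm:limits}
Consider a $\Delta$-universal wiring with $\eta$ leaves, where $\Delta\geq1$.
\begin{enumerate}
\item[(a)] If $\Delta=K$, then $\eta<S(R+2)$.
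\item[(b)] If $0<\varepsilon\le1/2$, $\Delta\ge(1-\varepsilon)K$ and $S,R\ge\varepsilon^{-2}$, then $\eta\le16S^2R/\ln(1/\varepsilon)$.
\item[(c)] If it is a Pod wiring, then $\eta\le S(1+RK/\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
View each path as two directed flows. A flow either turns back to a leaf at its first spine or leaves that spine through a transmitter. Let $\Lambda(s)$ be the set of leaves attached to a spine $s$. For an OCS-facing port $p$, let $\Reach(p)$ be the set of leaves attached to spines that the transmitter of $p$ can reach. Then $|\Lambda(s)|\le S$ and $|\Reach(p)|\le RS$.

(a) Suppose $\eta\ge S(R+2)$, and fix an OCS-facing port $p$ of a spine $s$. Match the leaves of $\Lambda(s)$ to distinct leaves outside $\Lambda(s)\cup\Reach(p)$, with requirement $K$ for each matched pair. Every uplink of these leaves carries an outgoing flow, so $S$ such flows enter $s$. None can turn back at $s$, and none can leave through $p$. Only $S-1$ transmitters remain, a contradiction.

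(b) Since $S\ge\ln(1/\varepsilon)$, we may assume $\eta\ge8SR$. Take a uniformly random perfect matching on $2\lfloor\eta/2\rfloor$ fixed leaves, with requirement $\Delta$ for each pair. This gives at least $(1-\varepsilon)K(\eta-1)$ flows.

An uplink from $a$ to $s$ can carry a flow that turns back at $s$ only if the partner of $a$ lies in $\Lambda(s)$. This has probability at most $2S/\eta$. Hence at most $2KS$ flows turn back, in expectation.

The transmitter of a port $p$ at $s$ is idle if no leaf of $\Lambda(s)$ has its partner in $\Lambda(s)\cup\Reach(p)$, a set of size at most $2RS$. Expose these partners one at a time. As long as all earlier partners have avoided the set, the next is uniform among at least $\eta-2S\ge\eta/2$ leaves. So the transmitter is idle with probability at least
\[
(1-4RS/\eta)^S\ge e^{-8RS^2/\eta}.
\]
There are $\eta K$ transmitters, and therefore
\[
(1-\varepsilon)K(\eta-1)\le 2KS+\eta K\bigl(1-e^{-8RS^2/\eta}\bigr).
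\]
It follows that $e^{-8RS^2/\eta}\le\varepsilon+(2S+1)/\eta\le\varepsilon+3/(8R)\le\sqrt\varepsilon$, which proves (b).

(c) Let there be $P$ Pods, and fix one of them. Matching its leaves to those of any other Pod shows that at least $\Delta S/\tau$ of its $KS/\tau$ transmitters can reach that Pod. A transmitter reaches at most $R$ Pods. Thus $(P-1)\Delta\le RK$, and $\eta\le PS$.
\end{proof}

\noindent\textbf{Discussion:} The proof counts only directed flows. It therefore also applies when the two directions of a connection may use different spines, as in~\cite{han}. Parts (a) and (c) show that a cluster much larger than $SR$, at high load, needs both headroom and a wiring without Pods.

\subsection{Mathematical Preliminaries}

Besides Chernoff bounds and the integral max-flow min-cut theorem, we use four known results.

\begin{itemize}
\item \textbf{Edge coloring} (K\H{o}nig; algorithm in~\cite{cos}). A bipartite multigraph with $E$ edges and maximum degree at most $D$ splits into $D$ matchings, which can be found in time $O(E\log 2D)$.
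\item \textbf{Expanders}~\cite{bollobas}. There is an absolute $\alpha>0$ such that, for each $M\ge5$, some $4$-regular graph on $M$ vertices has $|\partial U|\ge\alpha|U|$ whenever $|U|\le M/2$. Here $\partial U$ is the set of edges leaving $U$.
\item \textbf{Bounded differences}~\cite{mcdiarmid}. If $F$ is a function of $m$ independent variables, and changing one of them changes $F$ by at most $c$, then $\Pr[F\ge\E F+y]\le\exp(-2y^2/(mc^2))$ for $y>0$.
\item \textbf{Local lemma}~\cite{mt}. Suppose that finitely many bad events are determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ others, where $D\geq1$ and $ep(D+1)\le1$. Then resampling finds an outcome that avoids them all. The expected number of resamplings is at most the number of events.
\end{itemize}

The next two lemmas are also known. The first is Petersen's argument~\cite{petersen}, which underlies the algorithm of~\cite{han}. The second is the mirroring idea of Cross Wiring~\cite{cross}.

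\begin{lemma}\label{lem:decomp}
A requirement of load $2m$ can be written as $L=\sum_{j=1}^m(A_j+A_j^T)$, where each $A_j$ is a partial permutation matrix. Given the nonzero entries of $L$, this takes time $O(\eta m\log 2m)$.
\end{lemma}

\begin{proof}
View $L$ as a multigraph. Join its odd-degree vertices to an auxiliary vertex, orient the edges along Euler tours, and delete the auxiliary vertex. All in-degrees and out-degrees are at most $m$. Now split the bipartite multigraph between tails and heads into $m$ matchings.
\end{proof}

\begin{lemma}\label{lem:mirror}
Let $U$ and $V$ be disjoint sets of at most $R$ spines each, and let each of these spines contribute $c$ ports. These ports can be cabled to $2c$ OCSes so that every bipartite multigraph between $U$ and $V$ of maximum degree at most $c$ can be realized by circuits.
\end{lemma}

\begin{proof}
For each $j\le c$, consider the $j$th port of every spine. One OCS joins the transmitters of these ports in $U$ to their receivers in $V$. A second joins the transmitters in $V$ to the receivers in $U$. Split the multigraph into $c$ matchings. Set the $j$th matching on the first OCS and its reverse on the second.
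\end{proof}

We call this wiring a \emph{mirror group of width $c$} on $(U,V)$.

\section{Path to Full Load with $\tau=1$}

\subsection{How to wire the Pods}

Put $k=K/2$. Take $P\le R$ Pods with $\tau=1$, so that each has $S$ leaves and $2k$ spines. In each Pod, name the spines $(h,\mathrm{left})$ and $(h,\mathrm{right})$ for $h=1,\dots,k$. For each $h$, build a mirror group of width $S$ between the $P$ spines $(h,\mathrm{left})$ and the $P$ spines $(h,\mathrm{right})$. We call it \emph{plane} $h$. The wiring uses $KS$ OCSes, as does the $\tau=1$ wiring of~\cite{han}.

\subsection{A Near-Linear-Time Algorithm}

\noindent\textbf{Step 1:} Compute $A_1,\dots,A_k$ by Lemma~\ref{lem:decomp}.

\noindent\textbf{Step 2:} Route each entry $(a,b)$ of $A_h$ through spine $(h,\mathrm{left})$ of the Pod of $a$ and spine $(h,\mathrm{right})$ of the Pod of $b$.

\noindent\textbf{Step 3:} Set the circuits of each plane by Lemma~\ref{lem:mirror}.

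\begin{theorem}\label{thm:full}
For even $K$ and $P\le R$, this wiring is $K$-universal. Given the nonzero entries of $L$, a schedule is computed in time $O(\eta K\log(KS))$. Consequently,
\[
SR\le\eta^*(K)<S(R+2).
\]
\end{theorem}

\begin{proof}
A leaf occurs at most once as a row and at most once as a column of an entry of $A_h$. It therefore uses each of its two links to plane $h$ at most once. A spine has $S$ leaves, so it needs at most $S$ circuits, and Lemma~\ref{lem:mirror} applies. Step~1 takes time $O(\eta K\log K)$, and each of the $k$ planes takes time $O(\eta\log 2S)$. The upper bound is Theorem~\ref{thm:limits}(a).
\end{proof}

\noindent\textbf{Remark:} The negative results for $\tau=1$ in~\cite{han} assume that circuits join spines with the same name. Here each circuit joins a left spine to a right spine, so those results do not apply.

\section{Path to Order-optimal Scale with Headroom}

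We again use $k=K/2$ planes, and each leaf has one left and one right link in each plane. The planes are now much larger, and a single plane cannot route every permutation. We first design a plane that routes almost all of a \emph{random} set of requests. We then attach the leaves to the planes independently, so that \emph{every} permutation is routed well on average over the planes. Finally, we spread the losses evenly over the leaves and repair them in reserved planes.

\subsection{How to wire spines to OCSes}\label{sec:plane}

Let $0<\theta\le1/4$, and let $C_1$ be a large absolute constant. Choose powers of two $M$ and $q$ such that
\[
\theta^{-2}\le M<2\theta^{-2},\qquad
C_1\ln(1/\theta)\le d:=S/q<2C_1\ln(1/\theta).
\]
Put $N=\lfloor R/8\rfloor$, $n=qN$ and $\eta=nS$. We assume that
\begin{equation}\label{eq:large}
\min\{S,\ N,\ k/\log_2\eta\}\ge 8(Md/\theta)^2 .
\end{equation}
In particular, $2M$ divides $q$.

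Let $\Gamma$ be a disjoint union of $q/(2M)$ copies of a $4$-regular expander on $M$ vertices. Orient it so that every vertex has in-degree and out-degree two. It has $q$ edges, which we identify arbitrarily with the elements of $Z=\mathbb F_2^{\log_2q}$. Give each vertex $v$ a capacity $c_v\in\{\lfloor2d\rfloor,\lceil2d\rceil\}$, so that the capacities in each component sum to $\lfloor2dM\rfloor$. Then $\sum_vc_v\le qd=S$.

A plane has $n$ left and $n$ right spines. Give each spine $s$ a label $z(s)\in Z$, using every label $N$ times on each side. A \emph{request} is a pair $(s,s')$ of a left and a right spine. Its \emph{type} is $z(s)+z(s')$, regarded as an edge of $\Gamma$.

The four edges at a vertex $v$ lie in an affine subspace $f_v+T_v$ of $Z$ with $|T_v|=8$. For each coset $X$ of $T_v$, build a mirror group of width $c_v$ between the left spines with labels in $X$ and the right spines with labels in $X+f_v$. Each side has $8N\le R$ spines. Every spine belongs to one group for each $v$, so it uses at most $S$ ports.

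If the type of a request is incident to $v$, then its two spines lie in the same group of $v$. Call an assignment of requests to endpoints of their types \emph{valid} if, for every spine $s$ and vertex $v$, at most $c_v$ requests at $s$ are assigned to $v$. By Lemma~\ref{lem:mirror}, requests with a valid assignment can be realized simultaneously by circuits.

\subsection{A Polynomial-Time Algorithm for One Plane}\label{sec:oneplane}

Given a multiset of requests, let $g_f(s)$ be the number of type $f$ at spine $s$. Each spine first plans how many of these should go to the head of $f$. A matching computation then reconciles the plans of the two sides. Put $u=\lfloor d/20\rfloor$ and $y^+=\max(y,0)$.

\noindent\textbf{Step 1:} For each spine $s$ and component $\Gamma_0$ of $\Gamma$, choose integer quotas $\beta_f(s)$ within distance $u$ of $\lfloor d/2\rfloor$, for $f\in E(\Gamma_0)$, that minimize the planned overflow
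\[
\sum_{v\in V(\Gamma_0)}\Bigl(\sum_{f\text{ into }v}\beta_f(s)+\sum_{f\text{ out of }v}\bigl(g_f(s)-\beta_f(s)\bigr)-c_v\Bigr)^+ .
\]
Call the minimum $\ov(s,\Gamma_0)$. All spines, left and right, use the same deterministic rule, whose input is $(g_f(s))_{f\in E(\Gamma_0)}$. For $C_1$ large, all quotas lie in $[0.4d,0.6d]$.

\noindent\textbf{Step 2:} For $f,z\in Z$, consider the bipartite multigraph of requests between the left spines labeled $z$ and the right spines labeled $z+f$. Find a subgraph $H$ with as many edges as possible subject to $\deg_H(s)\le\beta_f(s)$. Assign the requests of $H$ to the head of $f$ and the others to its tail. Put
\[
\df(f,z)=\sum_s\beta_f(s)-2|E(H)|,
\]
where the sum is over these $2N$ spines.

\noindent\textbf{Step 3:} While some spine has more than $c_v$ requests assigned to some $v$, discard one of them.

\begin{lemma}\label{lem:plane}
Let $\Phi=\sum_{s,\Gamma_0}\ov(s,\Gamma_0)+\sum_{f,z}\df(f,z)$. If $C_1$ is large enough and \eqref{eq:large} holds, then:
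\begin{enumerate}
\item[(i)] The algorithm runs in polynomial time, discards at most $\Phi$ requests, and validly assigns the rest.
\item[(ii)] Adding or deleting a request changes $\Phi$ by at most $Md$.
\item[(iii)] For $\eta$ independent uniform requests, $\E\Phi\le C_2\theta\eta$, where $C_2$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Verification of (i).} Fix $s$ and $\Gamma_0$. Write
\[
x_v=\sum_{f\text{ out of }v}g_f(s)-c_v,\qquad \varphi_f=\beta_f(s)-\lfloor d/2\rfloor .
\]
Since in-degrees equal out-degrees, the term for $v$ in Step~1 is the positive part of $x_v$ plus the net inflow of $\varphi$ at $v$. Give every edge capacity $u$ in both directions. Join a source to each $v$ with capacity $x_v^+$, and join each $v$ to a sink with capacity $(-x_v)^+$. An integral maximum flow gives quotas whose overflow is $\sum_vx_v^+$ minus the flow value. By max-flow min-cut, this equals $\max_U(x(U)-u|\partial U|)$, where $x(U)=\sum_{v\in U}x_v$. No quotas do better, because at most $u|\partial U|$ units can leave $U$. Hence Step~1 is a flow computation, and
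\begin{equation}\label{eq:cut}
\ov(s,\Gamma_0)=\max_{U\subseteq V(\Gamma_0)}\bigl(x(U)-u|\partial U|\bigr).
\end{equation}
Step~2 is also a flow computation. After it, the number of requests at $s$ assigned to $v$ exceeds the planned number by at most the unused quota of $s$ on the edges out of $v$. The unused quotas sum to $\sum\df(f,z)$. So the total overflow is at most $\Phi$, and each discard reduces it.

\textbf{Verification of (ii).} A new request affects Step~1 only at two spines and in one component. The two values of $\ov$ change by at most one each. At most $4M$ quotas change, each by at most $d/10$. A unit change in a quota changes $\sum\df$ by at most one, and the new edge changes it by at most two. The total change is at most $4+0.4Md\le Md$.

\textbf{Verification of (iii).} Replace the number of requests by a Poisson variable of mean $\eta$. By (ii) and \eqref{eq:large}, this changes $\E\Phi$ by at most $Md\sqrt\eta\le\theta\eta$. The multiplicities of the requests $(s,s')$ are now independent Poisson variables of mean $\eta/n^2=d/N$. For each $s$, the $g_f(s)$ are independent Poisson variables of mean $d$.

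\emph{The overflow terms.} In \eqref{eq:cut}, apply expansion to the smaller of $U$ and its complement. This gives
\[
\ov(s,\Gamma_0)\le|x(V(\Gamma_0))|+\sum_v(|x_v|-\alpha u)^+ .
\]
The first term has expectation at most $\sqrt{2dM}+1$. Each $x_v+c_v$ is Poisson of mean $2d$, and $|c_v-2d|\le1$. So Chernoff bounds give $\E(|x_v|-\alpha u)^+\le e^{-\Omega(d)}\le\theta$ for $C_1$ large. As $M\ge\theta^{-2}$, we get $\E\,\ov(s,\Gamma_0)=O(\theta dM)$. Summing over $2n$ spines and $q/(2M)$ components gives $O(\theta\eta)$.

\emph{The unused quotas.} Fix $f$ and $z$. Let $I$ and $J$ be the two sides of the multigraph in Step~2, and let $G(X,Y)$ count its edges between $X$ and $Y$. Call the multigraph \emph{good} if
\begin{equation}\label{eq:good}
G(X,Y)\ge\tfrac23\,d\,|X||Y|/N
\end{equation}
for all $X,Y$ on opposite sides with $\theta N\le|X|\le|Y|$ and $N-|Y|\le1.5|X|$.

For such sets with $|X|=j$, we have $|Y|\ge0.4N$. Thus $G(X,Y)$ is Poisson with mean at least $0.4dj$, and \eqref{eq:good} fails with probability at most $e^{-dj/45}$. Once the side of $X$ is fixed, the pair is determined by the union of $X$ and the complement of $Y$ in its side. This is a set of at most $3j$ of the $2N$ spines. The number of such sets is at most $\theta^{-3j}(1+\theta)^{2N}\le(e^2\theta^{-3})^j$. For $C_1$ large, the multigraph therefore fails to be good with probability at most
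\[
2\sum_{j\ge1}\bigl(e^2\theta^{-3}e^{-d/45}\bigr)^j\le\theta .
\]

Suppose that it is good. The next estimate holds for all quotas in $[0.4d,0.6d]$, so their dependence on the multigraph does not matter. Write $\beta(X)=\sum_{s\in X}\beta_f(s)$. By max-flow min-cut, there are $X\subseteq I$ and $Y\subseteq J$ with
\[
|E(H)|=\beta(I\setminus X)+\beta(J\setminus Y)+G(X,Y).
\]
By symmetry, assume $|X|\le|Y|$. Put $\xi=|X|/N$ and $\omega=1-|Y|/N$, so that $0\le\omega\le1-\xi$. Then
\[
\beta(I)-|E(H)|\le dN(0.6\xi-0.4\omega)-G(X,Y).
\]
If $\xi<\theta$ or $\omega>1.5\xi$, the right side is at most $\theta dN$. Otherwise \eqref{eq:good} bounds it by
\[
dN\bigl(0.6\xi-0.4\omega-\tfrac23\xi(1-\omega)\bigr).
\]
The bracket is affine in $\omega$. It equals $-\xi/15$ at $\omega=0$, and it equals $\xi-0.4-\frac23\xi^2\le-1/40$ at $\omega=1-\xi$. So it is not positive. In all cases $|E(H)|\ge\min\{\beta(I),\beta(J)\}-\theta dN$, that is,
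\[
\df(f,z)\le|\beta(I)-\beta(J)|+2\theta dN .
\]
The quotas $\beta_f(s)$ are independent within $I$, are independent within $J$, and all have the same distribution. Hence $\E|\beta(I)-\beta(J)|\le2d\sqrt N\le2\theta dN$. Since $\df(f,z)\le2dN$ always, we obtain $\E\,\df(f,z)\le6\theta dN$. Summing over the $q^2$ pairs $(f,z)$ gives at most $6\theta\eta$.
\end{proof}

\subsection{How to wire leaves to spines}\label{sec:leaves}

For $0<\varepsilon\le1/2$, set
\[
\delta=\delta_0\varepsilon,\qquad\theta=\delta^3,\qquad t=\lceil\delta k\rceil,\qquad\gamma=\frac{\delta}{160d}.
\]
Here $\delta_0\le10^{-3}$ is an absolute constant, chosen so small that
\begin{equation}\label{eq:theta}
(C_2+1)\theta\le\gamma\delta/2 .
\end{equation}
This is possible because $d<6C_1\ln(1/\delta)$. By \eqref{eq:large}, we have $6\log_2\eta\le t\le\delta K$ and $\sqrt S\ge4e/\delta$.

Take $k$ copies of the plane and $\eta=nS$ leaves. In each plane $h$, each leaf $a$ picks a left spine $\lambda_h(a)$ and a right spine $\rho_h(a)$. All picks are uniform and independent. A spine picked more than $S$ times accepts a uniformly random $S$ of its picks and rejects the others. Every other spine accepts all of its picks. Accepted picks become links. Each rejected pick is replaced by a link to a vacant port on the same side of the same plane, and these links are never used.

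For an ordered pair $(a,b)$ of leaves, its request in plane $h$ is $(\lambda_h(a),\rho_h(b))$. We regard a permutation $\pi$ of the leaves as the set of pairs $(a,\pi(a))$. Let $\Phi_h(\pi)$ be the value of $\Phi$ for its requests in plane $h$. Two pairs \emph{interfere} in plane $h$ if their requests share a spine and their types have a common endpoint in $\Gamma$. A pair interferes with a set if it interferes with some member of the set.

\begin{lemma}\label{lem:random}
Under \eqref{eq:large}, the following all hold with probability at least $1-4/\eta$.
\begin{enumerate}
\item[(P1)] Every leaf has fewer than $t$ rejected picks.
\item[(P2)] Every permutation $\pi$ satisfies $\sum_h\Phi_h(\pi)\le\gamma t\eta/2$.
\item[(P3)] Let $y_1,\dots,y_m$ be any distinct pairs of a permutation, with $1\le m\le\gamma\eta$. Then there are fewer than $tm/2$ indices $(i,h)$ for which $y_i$ interferes with $\{y_1,\dots,y_{i-1}\}$ in plane $h$.
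\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Verification of (P1).} The number of picks of a spine has mean $S$ and variance at most $S$, so its expected excess over $S$ is at most $\sqrt S$. By symmetry, a given pick is rejected with probability at most $S^{-1/2}$. These events are independent over the $2k$ picks of one leaf. Thus (P1) fails with probability at most $\eta\bigl(2ek/(t\sqrt S)\bigr)^t\le\eta2^{-t}\le1/\eta$.

\textbf{Verification of (P2).} For a fixed $\pi$, the $k\eta$ requests are independent and uniform. Replacing one changes $\sum_h\Phi_h(\pi)$ by at most $2Md$. Lemma~\ref{lem:plane}, bounded differences and \eqref{eq:large} give
\[
\Pr\Bigl[\sum_h\Phi_h(\pi)>(C_2+1)\theta k\eta\Bigr]\le\exp\Bigl(-\frac{\theta^2k\eta}{2M^2d^2}\Bigr)\le\eta^{-2\eta}.
\]
There are at most $\eta^\eta$ permutations. By \eqref{eq:theta}, (P2) fails with probability at most $1/\eta$.

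\textbf{Verification of (P3).} An edge of $\Gamma$ meets at most seven edges, including itself. So a uniform request interferes with a fixed one with probability at most $14/(nq)=14d/\eta$. Fix a sequence and expose its requests in order. Given the past, each index $(i,h)$ is counted with probability at most $p=14d\gamma\le\delta/(4e)$. The count is therefore stochastically dominated by $\mathrm{Bin}(mk,p)$. It reaches $tm/2$ with probability at most
\[
(2ekp/t)^{tm/2}\le2^{-tm/2}\le\eta^{-3m}.
\]
There are at most $\eta^{2m}$ sequences of length $m$. Thus (P3) fails with probability at most $\sum_{m\ge1}\eta^{-m}\le2/\eta$.
\end{proof}

Fix a wiring with these properties. A subset of a permutation is \emph{routable in plane $h$} if all the picks it uses there were accepted and its requests have a valid assignment. Each of its pairs then has a path that occupies four \emph{resources}: two leaf links and two OCS-facing ports. Different pairs occupy different resources.

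Property (P2) bounds only the average loss. The next lemma bounds the loss of every pair.

\begin{lemma}\label{lem:local}
Assume (P1)--(P3). For every permutation $\pi$, one can compute in polynomial time sets $Y_1(\pi),\dots,Y_k(\pi)\subseteq\pi$ such that $Y_h(\pi)$ is routable in plane $h$, and each pair of $\pi$ is missing from at most $4t$ of these sets.
\end{lemma}

\begin{proof}
Run the algorithm of Section~\ref{sec:oneplane} in every plane. Let $B$ be the set of pairs discarded in more than $t$ planes. By (P2), $|B|\le\gamma\eta/2$.

Start with $X=B$. While some pair of $\pi\setminus X$ interferes with $X$ in at least $t$ planes, add it to $X$. If $B$ is empty, nothing is added. Otherwise fewer than $|B|$ pairs are added, since the first $2|B|$ members of $X$ would violate (P3). Hence $|X|\le\gamma\eta$ at the end.

Let $X'\subseteq X$ be nonempty, and apply (P3) to an ordering of $X'$ and to its reverse. There are then fewer than $t|X'|$ choices of $y\in X'$ and $h$ for which $y$ interferes with $X'\setminus\{y\}$ in plane $h$. So some $y\in X'$ does so in fewer than $t$ planes. Remove such pairs from $X$ one by one, and list them in reverse order of removal. In this order, every member of $X$ interferes with its predecessors in fewer than $t$ planes.

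Let $Y_h$ consist of
\begin{itemize}
\item the pairs outside $X$ that were not discarded in plane $h$ and do not interfere with $X$ there, and
\item the members of $X$ that do not interfere with their predecessors in plane $h$.
\end{itemize}
Pairs of the first kind keep their assignment. A pair of the second kind interferes with no other member of $Y_h$. We assign it to either endpoint $v$ of its type, and it is then the only request assigned to $v$ at each of its spines. The assignment is valid because $c_v\ge1$. Each pair is missing from at most $2t$ of the sets $Y_h$.

Finally, delete from $Y_h$ the pairs that use a rejected pick in plane $h$. By (P1), each pair loses at most $2t$ further planes.
\end{proof}

\subsection{A Polynomial-Time Algorithm for Arbitrary Requirements}\label{sec:alg}

Put $m=k-500t$ and $w=22t$. The first $m$ planes are \emph{main} planes, and the other $500t$ are \emph{reserved}. Let $L$ have load $2m$.

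\noindent\textbf{Step 1:} Compute $A_1,\dots,A_m$ by Lemma~\ref{lem:decomp}. Extend each $A_j$ to a permutation $\pi_j$, and apply Lemma~\ref{lem:local} to it.

\noindent\textbf{Step 2:} Choose a uniformly random permutation $\sigma$ of $\{1,\dots,m\}$. In plane $\sigma(j)$, route the pairs of $A_j$ that lie in $Y_{\sigma(j)}(\pi_j)$. Call the other pairs \emph{leftovers}, counted with multiplicity. Redraw $\sigma$ until every leaf is the first entry of at most $w$ leftovers and the second entry of at most $w$ leftovers.

\noindent\textbf{Step 3:} Split the leftovers into $w$ partial permutations by edge coloring. Extend these to permutations $\pi'_1,\dots,\pi'_w$, and apply Lemma~\ref{lem:local}. For each $i$ and each reserved plane $h$, fix paths for $Y_h(\pi'_i)$ with disjoint resources. A leftover in the $i$th class receives one \emph{candidate} path from each of these sets $Y_h(\pi_i')$ that contains it. Keep exactly $\ell=496t$ candidates for each leftover.

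\noindent\textbf{Step 4:} Use the resampling algorithm of the local lemma to select one candidate for each leftover, so that no resource is used twice.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, let $K$ be even, and suppose that
\[
\min\{S,\ R,\ K/\log_2(SR)\}\ge\varepsilon^{-C_0}.
\]
Then, with absolute implied constants,
\[
\eta^*\bigl(\lceil(1-\varepsilon)K\rceil\bigr)=\Theta\Bigl(\frac{S^2R}{\log(1/\varepsilon)}\Bigr).
\]
The random wiring above has a number $\eta$ of leaves of this order, and it uses $\eta K/S$ spines and at most $\eta K/(R-7)$ OCSes. With probability at least $1-4/\eta$ over the wiring, Steps 1--4 schedule every requirement of load $\lceil(1-\varepsilon)K\rceil$, in expected time polynomial in $\eta K$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:limits}(b).

\textbf{Verification of the parameters.} We have $8(Md/\theta)^2\le\varepsilon^{-O(1)}$ and $\eta\le S^2R$. So, for $C_0$ large, $q$ exists and \eqref{eq:large} holds. Since $d=\Theta(\log(1/\varepsilon))$, the number $\eta=S^2\lfloor R/8\rfloor/d$ has the stated order. There are $2nk=\eta K/S$ spines. The number of OCSes is
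\[
k\cdot\frac q8\cdot\sum_v2c_v\le\frac{\eta K}{8N}\le\frac{\eta K}{R-7}.
\]
Also, $2m=K-1000t\ge(1-\varepsilon)K$. By Lemma~\ref{lem:random}, it remains to show that the algorithm schedules every $L$ of load $2m$ when (P1)--(P3) hold.

\textbf{Verification of Step 2.} Fix a leaf $a$. A pair of $A_j$ with first entry $a$ is a leftover only if $\sigma(j)$ lies in a fixed set of at most $4t$ planes. For any $w$ distinct indices $j$, these events all occur with probability at most $(4t)^w/(m(m-1)\cdots(m-w+1))$. Sum over the $\binom mw$ choices of indices. The probability that $a$ is the first entry of $w$ or more leftovers is at most
\[
(4t)^w/w!\le(4et/w)^w\le2^{-w}.
\]
The same bound holds for second entries. Each draw therefore succeeds with probability at least $1-2\eta2^{-w}\ge1/2$. Every main plane carries a subset of one routable set, so it has no contention.

\textbf{Verification of Steps 3 and 4.} By Lemma~\ref{lem:local}, each leftover has at least $500t-4t=\ell$ candidates. A resource lies on at most one candidate from each $\pi'_i$. Hence a candidate shares a resource with at most $4(w-1)$ others.

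Let each leftover choose a candidate uniformly and independently. For any two candidates of different leftovers that share a resource, define the bad event that both are chosen. It has probability $\ell^{-2}$ and shares variables with at most $8\ell w-1$ other bad events. Since
\[
e\,\ell^{-2}\cdot8\ell w=\frac{176e}{496}<1,
\]
the local lemma gives a selection with no shared resource. The selected circuits use distinct ports, so they form a matching in every OCS and can be set together. With the paths of Step~2, they form a schedule for $L$.

\textbf{Time complexity.} Steps~1 and~3 take polynomial time. Step~2 needs at most two draws in expectation. Step~4 has polynomially many bad events, so it takes expected polynomial time.
\end{proof}

\section{Related Work}

\subsection{Polarization and the wiring of OCS-based clusters}

The closest result is that of Han et al.~\cite{han}, who introduced the leaf-level problem. Their theorem produces a logical topology for $SR/2$ leaves, with a stated running time of $O(\eta^6\log\eta)$. FastReChain~\cite{fast} likewise relies on even link capacities for its feasibility guarantee.

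Cross Wiring~\cite{cross} realizes every symmetric logical topology among groups of switches without halving their number. It does so by crossing the transmitters and receivers of two ports of a group, and it also uses Euler tours for the decomposition. It treats the ports of a group as interchangeable, and so does not address leaf-to-spine contention. The construction in Theorem~\ref{thm:full} is a short adaptation in which the crossed ports lie on different spines. Our main contributions are Theorem~\ref{thm:main} and the matching limits.

When circuits join spines of the same name and both directions share a path, choosing spines is a defective edge coloring problem. The tight bounds of Shannon~\cite{shannon} and of Aboulker, Aubian and Huang~\cite{aah} then give a worst-case load of about $(1-\frac1{3\tau})K$ for odd $\tau$. Chen and Fiujlaali~\cite{chen} refine these bounds in terms of odd girth. By Theorem~\ref{thm:limits}(c), no better coloring theorem can take a Pod wiring beyond $O(SR)$ leaves at a constant fraction of full load.

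\subsection{Random wirings and switching networks}

Random wirings have been used to enlarge packet-switched fabrics~\cite{jellyfish,rfc,extreme,rng}. Those studies concern throughput, path length and cost, whereas we require disjoint paths for every requirement. The classical bounds for switching networks of bounded depth~\cite{py,ffp} count crosspoints and do not fix the port counts of the switches. We know of no earlier determination of the order of $\eta^*$ with headroom.

Several of our tools have established precedents. Giving each item many independent random locations, so that every access pattern is served, follows Upfal and Wigderson~\cite{uw}. The closure step in Lemma~\ref{lem:local} resembles the propagation of faults in the multibutterflies of Leighton and Maggs~\cite{lm}. Step~4 of Section~\ref{sec:alg} is Alon's argument for independent transversals~\cite{alon}, made algorithmic by~\cite{mt}.

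\section{Discussion}

\noindent\textbf{Scope of the results:} Theorem~\ref{thm:full} holds at every radix with $K$ even. Theorem~\ref{thm:main} is asymptotic. We have run no simulations, and we do not claim that its wiring is larger at present-day port counts. That wiring is universal with high probability, but we give no efficient test that certifies a particular sample. Both algorithms may move existing circuits when the requirement changes. The upper bounds concern the model of Section~\ref{sec:model} and do not cover relaying or additional spines.

\section{Conclusion}

We have studied how large a leaf--spine--OCS cluster can be if it must avoid routing polarization for every requirement. At full load, the optimum in our model lies between $SR$ and $S(R+2)$ leaves, and Pods with single links attain the lower value. At load $1-\varepsilon$ and sufficiently large radix, the optimum is $\Theta(S^2R/\log(1/\varepsilon))$ leaves, and a wiring without Pods attains this order with an efficient scheduling algorithm.

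\end{document}
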